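\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cff}{\mathcal F}
\newcommand{\1}{\mathbf 1}

\begin{document}
\title{Maximal inequalities and first passage times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_t)_{t\in[0,\tau]}$ be an adapted integrable process, right-continuous
with left limits (RCLL), in a metric space with measurable distance $d$. We
give a short proof that for every $m\in(0,\infty)$
\[
\Big\|\sup_{t\le\tau}d(X_0,X_t)\Big\|_m\le\frac{m+1}{m(1-2^{-1/m})}
\Big\|\sup_{t\le\tau}\E(d(X_{t-},X_\tau)|\cff_t)\Big\|_m,
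\]
where the conditional expectation is taken in its optional version. The same
argument gives self-normalized moment and exponential bounds. Together with
Doob's inequality, which supplies the converse estimate for $m>1$, it recovers
all of L\^e's probabilistic Fefferman--Stein theorem. Neither weighted BMO
spaces nor good-$\lambda$ inequalities are used: one first passage estimate is
integrated over all levels. The constant above is asymptotically optimal as
$m\to\infty$, and the range of exponents in the exponential bound is optimal.
\end{abstract}

\maketitle

\section{Introduction and main results}

The inequalities of Doob \cite{Doo} and of Burkholder, Davis and Gundy
\cite{BDG} control the running maximum of a martingale. L\^e
\cite[Theorem 1.1]{Le} showed that the maximum of a general adapted integrable
RCLL process is controlled as well, by its conditional mean distance to its
terminal value. He obtained this from John--Nirenberg inequalities for
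weighted BMO processes, and later strengthened the statement in \cite{LeRev}.
The purpose of this note is to prove both forms directly. The idea is that the
terminal value must be close, in conditional mean, to every level which the
process crosses, while no number is close to most points of a long interval.

We work on a complete probability space with a filtration $(\cff_t)$ satisfying
the usual conditions. The horizon $\tau>0$ is fixed, and stopping times take
values in $[0,\tau]$. We write $\E_S=\E(\,\cdot\,|\cff_S)$ and
$\|\cdot\|_m=(\E|\cdot|^m)^{1/m}$. For a nonnegative measurable process $U$, the
symbol $\E_tU_t$ stands for the \emph{optional version}, that is, the optional
process whose value at each stopping time $S$ is a.s.\ $\E_SU_S$. For $m>0$ put
\[
K_m=\frac{m+1}{m(1-2^{-1/m})}.
\]

\begin{theorem}\label{thm.main}
Let $(X_t)_{t\in[0,\tau]}$ be an RCLL process in a metric space
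$(\mathcal E,d)$, with $X_{0-}=X_0$. Assume that $d(X_s,X_t)$ is
$\cff_t$-measurable for $s\le t$ and that $\E d(X_0,X_\tau)<\infty$. Put
\begin{gather*}
a_t=\E_td(X_{t-},X_\tau),\qquad b_t=\E_td(X_t,X_\tau),\qquad
H_t=\sup_{s\le t}(a_s\vee b_s),\\
X^\sharp_{t,\tau}=\sup_{s\in[t,\tau]}a_s,\qquad
X^\sharp_\tau=X^\sharp_{0,\tau},\qquad X^*_\tau=\sup_{t\le\tau}d(X_0,X_t).
\end{gather*}
Then for all $m\in(0,\infty)$, $\varepsilon>0$ and $\lambda\in[0,\log2)$,
\begin{gather}
\|X^*_\tau\|_m\le K_m\|X^\sharp_\tau\|_m,\label{est.upper}\\
\Big\|\sup_{t\le\tau}\frac{d(X_0,X_t)}{\varepsilon+H_t}\Big\|_m\le K_m,
\label{est.norm}\\
\E\exp\Big(\lambda\sup_{t\le\tau}\frac{d(X_0,X_t)}{\varepsilon+H_t}\Big)
\le1+\frac{4\lambda}{(1-\lambda/\log2)^2}.\label{est.exp}
\end{gather}
For $m\in(1,\infty)$ one also has
\begin{equation}\label{est.lower}
\|X^\sharp_\tau\|_m\le\frac{2m-1}{m-1}\|X^*_\tau\|_m.
\end{equation}
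\end{theorem}

The measurability assumption is tacit in \cite{Le}. It holds for every adapted
process if $d$ is measurable for the product of the Borel $\sigma$-fields,
which is assumed in \cite{LeRev} and is automatic for separable $\mathcal E$.

L\^e's constants are defined by
\[
(c_m)^m=m\Big(1+\frac1m\Big)^{(m+1)^2},\qquad
M=1+\sum_{n\ge1}\frac{(c_nn)^n}{n!}e^{-3n}.
\]
The inequalities of \cite[Theorem 1.1]{LeRev} are
\eqref{est.upper}--\eqref{est.lower} with the larger constant $2c_mm$ in place
of $K_m$, and with a larger exponential bound on the smaller range
$\lambda<(2e)^{-1}$. The original statement is the following consequence.

\begin{corollary}[{\cite[Theorem 1.1]{Le}}]\label{cor.le}
In the setting of Theorem \ref{thm.main}, let
$\Phi_t=\sup_{s\le t}\E_sX^\sharp_{s,\tau}$. For all $m\in(0,\infty)$,
$\varepsilon>0$ and $\lambda\le(2e^3)^{-1}$,
\begin{gather}
\|X^*_\tau\|_m\le2c_mm\|\Phi_\tau\|_m,\label{le.1}\\
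\Big\|\sup_{t\le\tau}\frac{d(X_0,X_t)}{\varepsilon+\Phi_t}\Big\|_m\le2c_mm,
\label{le.2}\\
\E\exp\Big(\lambda\sup_{t\le\tau}\frac{d(X_0,X_t)}{\varepsilon+\Phi_t}\Big)\le M,
\label{le.3}\\
\frac{m-1}{2m-1}\|X^\sharp_\tau\|_m\le\|X^*_\tau\|_m
\le\frac{2c_mm^2}{m-1}\|X^\sharp_\tau\|_m\quad\text{if }m>1,\label{le.4}\\
\|X^*_\tau\|_m\le\frac{2c_mm}{(1-m)^{1/m}}\|\E_0X^\sharp_\tau\|_m
\quad\text{if }m<1.\label{le.5}
\end{gather}
\end{corollary}

The choice of version matters here. The text of \cite{Le} prescribes an RCLL
modification of $\E_tX^\sharp_{t,\tau}$, and with that literal reading
\eqref{le.1} is false (Example \ref{ex.version}). The argument in \cite{Le}
relies on the defining property of the optional version, and \cite{LeRev}
adopts optional versions explicitly.

We use three standard facts about processes \cite[Chapters IV and VI]{DM}.
Optional versions exist. The first entrance time of an optional set is a
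stopping time, possibly infinite (d\'ebut theorem). An inequality between
optional processes which holds a.s.\ at each stopping time holds a.s.\ at all
times (section theorem). The d\'ebut theorem shows that the suprema above are
measurable. Moreover $H$ is optional, being the maximum of $a$, $b$ and the
left-continuous adapted process $\sup_{s<t}(a_s\vee b_s)$. Likewise
$X^\sharp_{\cdot,\tau}$ is a measurable process, being the maximum of $a$ and
the right-continuous process $\sup_{t<s\le\tau}a_s$.

The three upper bounds in Theorem \ref{thm.main} come from the next result,
with either $w=1$ or $W=1$.

\begin{theorem}\label{thm.passage}
Let $(V_t)_{t\in[0,\tau]}$ be a nonnegative RCLL adapted process, with
$V_{0-}=0$. Let $w$ be a nondecreasing optional process and $W$ a random
variable, both with values in $(0,\infty)$. Assume that for every stopping time
$S$,
\begin{equation}\label{hyp}
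\E_S|V_\tau-V_{S-}|\vee\E_S|V_\tau-V_S|\le Ww_S\quad\text{a.s.}
\end{equation}
Then $Z=\sup_{t\le\tau}V_t/w_t$ satisfies, for every $m\in(0,\infty)$,
\begin{equation}\label{est.passage}
\E\frac{Z^{m+1}}W\le K_m\E Z^m\qquad\text{and}\qquad\|Z\|_m\le K_m\|W\|_m.
\end{equation}
\end{theorem}

Section \ref{sec.proofs} contains all the proofs. Section \ref{sec.examples},
which they do not use, shows that $\log2$ is the exact threshold in
\eqref{est.exp}, and that for $m>1$ the best constant in \eqref{est.upper} lies
between $\frac{m-1}{m+1}K_m$ and $K_m$.

\medskip
\textit{Relation to previous works.}
Inequality \eqref{est.upper} descends from the sharp function inequality of
Fefferman and Stein \cite{FS}. Its versions for discrete martingales are due to
Garsia \cite[Theorem III.5.2]{Gar} and Stroock \cite{Str}, and weighted BMO
processes were studied by Geiss \cite{Gei}. Euclidean counterparts of
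\eqref{est.norm} and \eqref{est.exp} were proved by Karagulyan \cite{Kar} and by
Canto and P\'erez \cite{CP}. The latter use a Calder\'on--Zygmund decomposition
to bound a supremum over subcubes in terms of itself.

The closest proofs are those of \cite{Le,LeRev}. They place $d(X_0,X_\cdot)$ in
a weighted BMO space and compare the passage times of two levels to get a
good-$\lambda$ inequality in the spirit of \cite{Bur}. This is done once for
the maximum and once for the normalized maximum, and an absorption lemma with
two tuned parameters then gives the moments. The proof below never compares two
passage times, has no parameter to tune, and treats both maxima and all $m>0$
at once. It bypasses L\^e's John--Nirenberg theorem \cite[Theorem 1.3]{Le},
which we do not reprove.

Several ingredients are borrowed. Integrating a first passage estimate and
closing with H\"older's inequality is the scheme behind Doob's $L^p$ inequality
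and the Garsia--Neveu lemma for increasing processes \cite{Gar,DM}. Dividing by
a maximal quantity before applying H\"older's inequality is familiar from the
proofs of the Fefferman and Davis inequalities in \cite{Gar}. The passage times
of $V/w$, the comparison of $b$ with $a$ through right limits and the proof of
\eqref{est.lower} are taken from \cite{Le,LeRev}. What we add is the two-sided
estimate \eqref{est.level} combined with Lemma \ref{lem.median}. This makes the
Garsia--Neveu scheme work for a process which is neither increasing nor a
martingale.

\section{Proofs of main results}\label{sec.proofs}

We start from the fact that a nonincreasing function cannot stay close to the
identity.

\begin{lemma}\label{lem.median}
If $m,z>0$ and $f:(0,z)\to\mathbb R$ is nonincreasing, then
\[
\int_0^z|f(x)-x|\,mx^{m-1}dx\ge\frac{z^{m+1}}{K_m}.
\]
\end{lemma}

\begin{proof}
Let $\mu=2^{-1/m}z$, the median of the measure $mx^{m-1}dx$ on $(0,z)$. By
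monotonicity, $|f(x)-x|\ge\operatorname{sgn}(x-\mu)\,(x-f(\mu))$. On integration
the term with $f(\mu)$ vanishes, and what remains is
$\frac m{m+1}(z^{m+1}-2\mu^{m+1})=z^{m+1}/K_m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.passage}]
For $x>0$ define
\[
S_x=\tau\wedge\inf\{t\in[0,\tau]:V_t>xw_t\},\qquad
D_x=\Big|\frac{V_\tau}{w_{S_x}}-x\Big|\1_{\{Z>x\}}.
\]
Fix $x$ and write $S=S_x$. The event $\{Z>x\}$ says that the set in the infimum
is nonempty, so it belongs to $\cff_S$. On this event
\[
V_{S-}\le xw_S\le V_S.
\]
Indeed, $V_t\le xw_t\le xw_S$ for $t<S$, while $V_t>xw_t\ge xw_S$ along a
sequence of times $t\ge S$ converging to $S$. Thus $xw_S$ is a convex
combination of $V_{S-}$ and $V_S$ with $\cff_S$-measurable coefficients, and
\eqref{hyp} gives $\E_SD_x\le W$. With the convention $0/0=0$, it follows that
\begin{equation}\label{est.level}
\E\frac{D_x}W\le\E\frac{D_x}{\E_SD_x}=\PP(\E_SD_x>0)\le\PP(Z>x).
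\end{equation}

The map $x\mapsto S_x$ is nondecreasing and right-continuous. Hence $D$ is
jointly measurable, and $f(x)=V_\tau/w_{S_x}$ is nonincreasing on every path.
Let $Y=Z\wedge n$ with $n\ge1$. Integrating \eqref{est.level} against
$mx^{m-1}dx$ over $(0,n)$ and applying Lemma \ref{lem.median} with $z=Y$, we
obtain
\[
\E\frac{Y^{m+1}}W\le K_m\E Y^m.
\]
By H\"older's inequality,
\[
\E Y^m\le\Big(\E\frac{Y^{m+1}}W\Big)^{\frac m{m+1}}(\E W^m)^{\frac1{m+1}}
\le(K_m\E Y^m)^{\frac m{m+1}}(\E W^m)^{\frac1{m+1}}.
\]
As $Y$ is bounded, this gives $\|Y\|_m\le K_m\|W\|_m$. Letting $n\to\infty$
proves both claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.main}]
Let $V_t=d(X_0,X_t)$ and let $S$ be a stopping time. The triangle inequality
gives $a_S\vee b_S\le(V_{S-}\vee V_S)+\E_SV_\tau$, so by the section theorem
\[
X^\sharp_\tau\le H_\tau\le X^*_\tau+\sup_{t\le\tau}\E_tV_\tau<\infty
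\quad\text{a.s.}
\]
Doob's inequality $\|\sup_t\E_tV_\tau\|_m\le\frac m{m-1}\|V_\tau\|_m$ now yields
\eqref{est.lower}.

Next we check that
\begin{equation}\label{est.ab}
a_S\vee b_S\le X^\sharp_{S,\tau}\quad\text{a.s.}
\end{equation}
Since $b_\tau=0$, only $b_S$ on $\{S<\tau\}$ needs an argument. On that event,
with $T_n=(S+1/n)\wedge\tau$,
\[
X^\sharp_{S,\tau}\ge a_{T_n}\ge\E_{T_n}d(X_S,X_\tau)-d(X_S,X_{T_n-})
\longrightarrow b_S\quad\text{a.s.}
\]
The limit follows from the right-continuity of $X$ and from backward martingale
convergence, applied on each of the sets $\{V_S\le k\}\in\cff_S$, where
$d(X_S,X_\tau)$ is integrable.

By the triangle inequality, the left-hand side of \eqref{hyp} is at most
$a_S\vee b_S$. Therefore Theorem \ref{thm.passage} applies with each of the
choices
\[
(w,W)=(1,\ \varepsilon+X^\sharp_\tau),\qquad(w,W)=(\varepsilon+H,\ 1).
\]
The first gives \eqref{est.upper} as $\varepsilon\downarrow0$, and the second
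gives \eqref{est.norm}.

It remains to prove \eqref{est.exp}. The inequality $1-e^{-u}\ge u/(1+u)$ at
$u=(\log2)/m$ shows that
\begin{equation}\label{est.K}
K_m\le\frac{(m+1)^2}{m\log2}.
\end{equation}
For the second choice of $(w,W)$, \eqref{est.passage} gives $\E Z\le K_1=4$ and
$\E Z^{n+1}\le K_n\E Z^n$. Hence $\E Z^n/n!\le4n(\log2)^{1-n}$ for every integer
$n\ge1$, and summing the exponential series gives \eqref{est.exp}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor.le}]
Conditioning \eqref{est.ab} on $\cff_S$ and using the section theorem, we get
$H\le\Phi$, and in particular $X^\sharp_\tau\le\Phi_\tau$. Also
\[
(c_m)^m\ge m(1+1/m)^{2m+1}\ge(1+1/m)^{2m},
\]
so $c_mm\ge(m+1)^2/m$, and \eqref{est.K} gives $K_m\le2c_mm$. Thus
\eqref{le.1}, \eqref{le.2} and \eqref{le.4} follow from Theorem
\ref{thm.main}. Estimate \eqref{le.3} is trivial for $\lambda\le0$, and
otherwise follows by inserting \eqref{le.2} in the exponential series. Finally,
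for $m<1$ Jensen's inequality gives
$\|X^\sharp_\tau\|_m\le\|\E_0X^\sharp_\tau\|_m$, so \eqref{est.upper} implies
\eqref{le.5}.
\end{proof}

The exponential bound of \cite[Theorem 1.1]{LeRev} is $(e-1)/(e^u-1)$, where
$u=1-2e\lambda\in(0,1]$. It also follows from \eqref{est.exp}. Indeed
$(1-\lambda/\log2)^2\ge u$, so the right-hand side of \eqref{est.exp} is at most
$1+4\lambda/u\le1/u$, and $e^u-1\le(e-1)u$ by convexity.

\section{Processes with a single jump}\label{sec.examples}

Let $\zeta$ be an exponential variable of mean one, and take the usual
augmentation of the filtration generated by $\1_{\{\zeta\le t\}}$. For a Borel
function $F\ge0$, the optional version of $\E_tF(t,\zeta)$ is
\[
\1_{\{t<\zeta\}}\int_0^\infty F(t,t+u)e^{-u}du+\1_{\{t\ge\zeta\}}F(t,\zeta).
\]
The variable $\zeta$ plays the part of the logarithm in sharp John--Nirenberg
inequalities (see \cite{SV}). The same filtration is used in \cite{LeRev} to
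find the exponential threshold for weighted BMO processes.

The processes below are real valued and constant from time $\zeta$ on. In the
first two examples the time interval is $[0,\infty]$, which a deterministic
time change turns into $[0,\tau]$.

\begin{example}[The threshold $\log2$]\label{ex.threshold}
Let $X_t=t$ for $t<\zeta$ and $X_t=\zeta-\log2$ for $t\ge\zeta$. For $t<\zeta$
we have $a_t=b_t=\E|\zeta-\log2|=\log2$. Moreover $a_\zeta=\log2$, $b_\zeta=0$,
and both processes vanish after $\zeta$. Hence $H\equiv\log2$, while
$X^*_\infty\ge\zeta$. At $\lambda=\log2$ the left-hand side of \eqref{est.exp}
is therefore at least $1+(\log2)/\varepsilon$, which is unbounded as
$\varepsilon\downarrow0$.
\end{example}

\begin{example}[The constant $K_m$]
Let $1<m<p$ and $Y=e^{X/p}$, with $X$ as in Example \ref{ex.threshold}. Put
\[
\gamma_p=\E|e^{(\zeta-\log2)/p}-1|=\frac p{p-1}(1-2^{-1/p}).
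\]
The process $\E_t|Y_\infty-Y_{t-}|$ equals $\gamma_pe^{t/p}$ before $\zeta$,
equals $(1-2^{-1/p})e^{\zeta/p}$ at $\zeta$, and vanishes afterwards. Thus
$Y^\sharp_\infty=\gamma_pe^{\zeta/p}$, whereas $Y^*_\infty\ge e^{\zeta/p}-1$.
The norm $\|e^{\zeta/p}\|_m$ is finite and tends to infinity as
$p\downarrow m$. So any constant valid in \eqref{est.upper} is at least
$1/\gamma_m=\frac{m-1}{m+1}K_m$. In particular, the best constant is asymptotic
to $m/\log2$ as $m\to\infty$.
\end{example}

\begin{example}[The choice of version]\label{ex.version}
Let $X_t=\1_{\{t\ge\zeta\}}$ on $[0,\tau]$. Then $a_t\le\tau$ before $\zeta$,
$a_\zeta=1$ if $\zeta\le\tau$, and $a_t=0$ afterwards. Hence
$X^\sharp_{t,\tau}\le\tau+\1_{\{t\le\zeta\le\tau\}}$, and
$\E_tX^\sharp_{t,\tau}\le2\tau$ a.s.\ for each fixed $t$. An RCLL modification
of this process is then bounded by $2\tau$, whereas
$\|X^*_\tau\|_2=(1-e^{-\tau})^{1/2}$. With that modification, \eqref{le.1} would
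fail for $m=2$ and small $\tau$. The optional version takes the value $1$ at
time $\zeta$ on $\{\zeta\le\tau\}$, and so records the jump.
\end{example}

\end{document}
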